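# Distribution-free expressions for double descent and implicit regularization via calibrated surrogate design

Claude

*Autonomous unpublished manuscript*

## Abstract

Near interpolation, precise formulas for the test error of ridge regression have been proved for features that concentrate like Gaussian vectors, or like mixtures of them. We prove a non-asymptotic formula whose error bound applies to an arbitrary joint distribution of features and responses, in any dimension, including for the minimum norm interpolator. The formula comes from a determinantal surrogate design that is calibrated to have the same one-point marginal as the i.i.d. design. Away from the peaks of the double descent curve, its accuracy is governed by the repulsion between two points of the surrogate. No independence of coordinates, concentration of quadratic forms, spectral decay or linear response model is assumed. We also identify the implicit regularization of the estimator as ridge regression on a reweighted population. We show that the usual spectrum-only formula holds once two explicit quadratic forms are nearly constant, and that strong repulsion forces the surrogate to be inaccurate.

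## 1 Introduction

The test error of a model that fits its training data almost exactly can be a complicated function of the sample size (Belkin et al., 2019). For linear regression with Gaussian features, this function has a simple approximation in terms of the feature covariance. Features produced by kernels or neural networks are far from Gaussian. The Gaussian formula often predicts their learning curves well, but it can also be wrong, and the hypotheses under which it has been proved are difficult to check. What is the right formula for a general distribution, and what determines its accuracy?

Let $(x,y)\sim\mu$, where $x$ lies in $\mathbb R^d$ or in a separable Hilbert space. We assume that $\mathbb E[\|x\|^2+y^2]<\infty$ and that $y$ is not identically zero, and we put $\Sigma=\mathbb E[xx^\top]$. Given $n\ge3$ independent samples $(X,\mathbf y)$, we study the estimator and test error

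$$\widehat w=(X^\top X+\lambda I)^{-1}X^\top\mathbf y,\qquad R(w)=\mathbb E(y-x^\top w)^2 .$$

For $\lambda=0$, the estimator is the minimum norm solution $X^\dagger\mathbf y$.

Dereziński, Liang and Mahoney (2020) obtained exact expressions for $X^\dagger\mathbf y$ by replacing the i.i.d. sample with a determinantal point process, called a surrogate design. These expressions hold for essentially any $\mu$. They were transferred to the i.i.d. design only asymptotically, for well-conditioned linear images of independent sub-Gaussian coordinates.

For general $\mu$, the surrogate differs from an i.i.d. sample in two visible ways. It over-represents points of high leverage, and its points repel each other. We remove the first discrepancy by reweighting the background measure. We then show that the remaining error is controlled by the repulsion between pairs.

### 1.1 Main results: test error and implicit regularization

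A *weight* is a function $\ell=\ell(x)>0$ with $\mathbb E[(1+\|x\|^2+y^2)/\ell]<\infty$. It determines a population ridge problem, with resolvent $Q$, solution $\bar w$ and residual $r$:

$$Q=\Big(I+n\,\mathbb E\frac{xx^\top}{\ell}\Big)^{-1},\qquad \bar w=nQ\,\mathbb E\frac{xy}{\ell},\qquad r=y-x^\top\bar w,\qquad \tau^2=n\,\mathbb E\frac{r^2}{\ell}.$$

**Definition 1.** The weight $\ell$ is *calibrated* if $\ell(x)=\lambda+x^\top Qx$.

For every $\mu$ and every $\lambda>0$ there is exactly one calibrated weight (Lemma 2). We allow other weights as well, which is useful in applications. Define

$$v=\frac{Q^{1/2}x}{\sqrt\ell},\qquad e=\frac r{\tau\sqrt\ell},\qquad K(x,x')=v^\top v',\qquad \Delta(x)=\frac{\lambda+x^\top Qx}{\ell(x)}-1,$$

where $x'$ is an independent copy of $x$. Thus $\Delta=0$ for a calibrated weight. In that case the pair correlation function of the surrogate is $1-K^2$ (Lemma 1). Note that

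$$P:=n\,\mathbb E[vv^\top]=I-Q\preceq I,\qquad n\,\mathbb Ee^2=1. \tag{1}$$

Let $\mathcal S(A)=n\,\mathbb E[(v^\top Av)\,vv^\top]$. Our expression for the test error is

$$\mathcal R=\mathbb Er^2+\operatorname{tr}(\Sigma V),\qquad V=\tau^2Q^{1/2}\sum_{j\ge0}\mathcal S^j\big(n\,\mathbb E[e^2vv^\top]\big)\,Q^{1/2}.$$

Equivalently, $V$ is the smallest positive semidefinite solution of

$$V=n\,Q\,\mathbb E\Big[\frac{r^2+x^\top Vx}{\ell^2}\,xx^\top\Big]Q .$$

To measure the size of a random variable we use

$$[Z]_n=\inf_{p\ge8}n^{10/p}\|Z\|_{L^p}.$$

This is at most $\|Z\|_\infty$. It is $O(\sqrt{\log n})$ for a standardized sub-Gaussian variable.

**Definition 2.** The *coherence*, *amplification* and *imbalance* of a weight are, respectively,

$$\rho=[K]_n+[e]_n+[\Delta]_n,\qquad \Gamma=\Big\|\sum_{j\ge0}\mathcal S^j(I)\Big\|,\qquad \kappa=\frac{\tau^2\|Q^{1/2}\Sigma Q^{1/2}\|}{\mathcal R}.$$

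We put $\epsilon=C(\Gamma\log n)^C\rho$, where $C$ is a sufficiently large absolute constant.

For a calibrated weight, $\rho$ is small when no two samples interact strongly and no single residual dominates. By (1), $\rho\ge n^{-1/2}$. The amplification measures proximity to a peak of the curve. For isotropic features and $\lambda\to0$ it is of order $\max(n,d)/|n-d|$. Finally, (1) gives $\kappa\le\sup\ell/\inf\ell$.

**Theorem 1 (Distribution-free test error).** *For any $\mu$, any $\lambda\ge0$ and any weight with $\epsilon\le1$, with probability at least $1-C/n$,*

$$\Big|\frac{R(\widehat w)}{\mathcal R}-1\Big|\le(1+2\kappa)\,\epsilon .$$

The distribution, dimension and penalty enter the bound only through $\rho$, $\Gamma$ and $\kappa$. In Section 5 we show that the bound is $n^{-1/2}\operatorname{polylog}n$ in several settings. One is interpolation with power-law spectra and features whose quadratic forms do not concentrate.

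Theorem 1 follows from a description of the estimator itself. Define the sample analogue of the calibrated weight,

$$\widehat\ell(x)=\lambda+x^\top(I+X^\top X/\lambda)^{-1}x,$$

understood as a limit when $\lambda=0$. This is the predictive variance in Gaussian process regression.

**Theorem 2 (Implicit regularization).** *In the setting of Theorem 1, fix a vector $a$ and a bounded operator $A\succeq0$, and let $x$ be a fresh test point. With probability at least $1-C/n$,*

$$\begin{aligned}
|a^\top(\widehat w-\bar w)|&\le\epsilon\,\tau\|Q^{1/2}a\|,\\
\big|(\widehat w-\bar w)^\top A(\widehat w-\bar w)-\operatorname{tr}(AV)\big|&\le\epsilon\,\tau^2\|Q^{1/2}AQ^{1/2}\|,\\
|\widehat\ell(x)/\ell(x)-1|&\le\epsilon .
\end{aligned}$$

Thus the estimator is centered at the minimizer of $\|w\|^2+n\,\mathbb E[(y-x^\top w)^2/\ell(x)]$. Interpolation introduces a ridge penalty, and it also discounts each point by its predictive variance.

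For example, suppose that $\lambda=0$ and $\ell$ is calibrated. Then $\|v\|=1$, so $I-\mathcal S(I)=Q$ and $\operatorname{tr}V=\tau^2$. For any fixed $w^*$, Theorem 2 gives

$$\|\widehat w-w^*\|^2=(1\pm2\epsilon)\big(\|\bar w-w^*\|^2+\tau^2\big).$$

In a linear model with coefficients $w^*$ and homoscedastic noise of variance $\sigma^2$, the last bracket equals

$$\sigma^2\gamma+w^{*\top}(I+\gamma\Sigma_\nu)^{-1}w^*,\qquad \gamma=n\,\mathbb E[1/\ell].$$

Here $\Sigma_\nu$ is the second moment matrix of the probability measure $\nu\propto\mu/\ell$. Apart from their factor $1-\alpha_n$, this is the expression of Dereziński et al. (2020) with $\nu$ in place of $\mu$.

The replacement matters. Let $x=su$, where $u$ is uniform on the sphere of radius $\sqrt d$ and $s$ is an independent scalar with $\mathbb Es^2=1$. For $n<d$ we get $\ell=s^2(d-n)$, so calibration multiplies the noise term by $\mathbb Es^{-2}$.

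Our third result says when calibration can be skipped. Suppose that $\lambda_n>0$ solves $n=\lambda/\lambda_n+\operatorname{tr}\Sigma(\Sigma+\lambda_nI)^{-1}$, and take the constant weight $\ell=n\lambda_n$. Then $\bar w$ is the ordinary population ridge solution, and

$$K(x,x')=\tfrac1n\,x^\top(\Sigma+\lambda_nI)^{-1}x'.$$

Also, $\Delta$ is the centered version of $K(x,x)$. Let $\Delta'$ be the centered version of $\frac1nx^\top\Sigma(\Sigma+\lambda_nI)^{-2}x$, and put $\eta=1-\frac1n\operatorname{tr}\Sigma^2(\Sigma+\lambda_nI)^{-2}$.

**Theorem 3 (When the spectrum suffices).** *If $\epsilon'=C(\eta^{-1}\log n)^C(\rho+[\Delta']_n)\le1$, then with probability at least $1-C/n$,*

$$R(\widehat w)=(1\pm\epsilon')\,\mathbb Er^2/\eta .$$

The expression $\mathbb Er^2/\eta$ is the Gaussian prediction. It therefore holds for any features for which one kernel is small off the diagonal and two quadratic forms are nearly constant, provided no residual dominates.

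Our last result shows that repulsion is a real obstruction.

**Theorem 4 (Lower bound).** *Let $\lambda>0$, let $\ell$ be calibrated, and suppose that $\lambda+\|x\|^2\le L\lambda$ almost surely. For an i.i.d. sample whose size is Poisson with mean $n$,*

$$\mathbb E\big(\widehat\ell(x)/\ell(x)-1\big)^2\ \ge\ \frac{n\,\mathbb EK(x,x')^4}{40L^7}.$$

In particular, when $L$ and $n\,\mathbb EK^2$ are of order one, the root mean square error is at least of order $n^{-1/2}$.

## 2 Related work

**Double descent.** Hastie et al. (2022) computed the risk of ridgeless regression in the proportional regime. Cheng and Montanari (2024) proved dimension-free approximations for features satisfying the Hanson–Wright inequality. Their Remark 3.2 asks what happens without it.

The closest result to ours is that of Misiakiewicz and Saeed (2024). They prove the Gaussian prediction for kernel regression, assuming that all quadratic forms in the leading eigenfunctions concentrate and that the rest of the kernel matrix is nearly scalar. Their bound also contains inverse powers of an effective penalty, and they ask for weaker and more interpretable hypotheses. Theorems 1 and 3 address both questions. Recent local laws for dependent coordinates (Fan et al., 2026; Ma and Misiakiewicz, 2026) also assume concentration of quadratic forms.

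**Non-Gaussian formulas.** Fixed point equations with one weight per class are known for Gaussian mixtures (Benaych-Georges and Couillet, 2016) and for concentrated vectors (Louart and Couillet, 2018). Huang et al. (2026) treat heterogeneous Gaussian designs with a vanishing ridge, and Yaakoubi et al. (2026) study the failure of Gaussian universality.

For arbitrary data, Malzahn and Opper (2002, 2003) derived equations of the form we use for $\ell$ and $V$ by non-rigorous replica calculations. Our contribution is to prove them with an error bound, and to identify them with a determinantal design.

**RandNLA and incoherence.** Niu et al. (2025) use a leverage-dependent fixed point to describe the inversion bias of row sampling, with enough rows to form a subspace embedding. Small pairwise inner products are a classical hypothesis in random paving (Bourgain and Tzafriri, 1991; Tropp, 2008). They also appear in work on the limiting spectra of random subframes (Kunisky, 2023).

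The idea of passing from a population resolvent to a sample resolvent along a martingale is taken from Cheng and Montanari (2024). The new steps here propagate pairwise incoherence along that path, which replaces the Hanson–Wright inequality, and control the end of the path without a penalty.

## 3 Calibrated surrogate designs

**Preliminaries.** Norms of operators are spectral norms. Constants $C$ and $c$ may change from line to line. Markov's inequality gives

$$\Pr\{|Z|>2[Z]_n\}\le n^{-10},\qquad\text{and also}\qquad \|Z\|_{L^8}\le[Z]_n. \tag{2}$$

The map $\mathcal S$ preserves the positive semidefinite order and is self-adjoint for the trace pairing. If $\Gamma<\infty$, then $U=\sum_j\mathcal S^j(I)$ satisfies $\mathcal S(U)\preceq(1-1/\Gamma)U$. Hence $(1-\mathcal S)^{-1}=\sum_j\mathcal S^j$ converges on self-adjoint operators and has norm $\Gamma$.

**Definition 3.** The *surrogate design with weight $\ell$* is the Poisson process of pairs $(x,y)$ with intensity $n\mu/\ell$, with its law reweighted by $\det(\lambda I+XX^\top)$.

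The designs of Dereziński et al. (2020) arise from constant weights as $\lambda\downarrow0$. The next lemma explains our definitions. It is not needed in the proofs of the theorems.

**Lemma 1.** *Let $d<\infty$ and $\lambda>0$. Under the surrogate design, $\mathbb E\widehat w=\bar w$. Its one-point and two-point correlation functions with respect to $n\mu$ are*

$$1+\Delta(x)\qquad\text{and}\qquad(1+\Delta(x))(1+\Delta(x'))-K(x,x')^2 .$$

Both functions equal one for a Poisson sample from $\mu$. Theorem 1 therefore asks the surrogate to resemble an i.i.d. design only in its first two correlation functions.

**Lemma 2.** *For $\lambda>0$ there is a unique calibrated weight. It is the increasing limit of the iteration $\ell\mapsto\lambda+x^\top Qx$ started at $\ell=\lambda$.*

Both lemmas are proved in Appendix A.

**Proof sketch of Theorem 2.** We move from the surrogate to the i.i.d. design in $n$ steps. Each step adds one real sample and removes one $n$-th of the weighted population. Calibration makes the two changes cancel in expectation, to first order.

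The resulting fluctuation of $K(x,x')$ at a step with sample $u$ is about $K(x,u)K(u,x')$. Its variance is controlled by fourth moments of the rows of $K$, and these obey a closed inequality. So the kernel stays incoherent and the weight stays calibrated. Near the end of the path, the population term no longer bounds the resolvent. There we show that poorly covered directions have small leverage, so that the last samples cover them.

## 4 Interpolating between the surrogate and the sample

Let $\lambda>0$ and write $w=\bar w+\tau Q^{1/2}\phi$. Draw a *pool* of $N=n^4$ independent samples, and choose the training indices $i_1,\dots,i_n$ from it uniformly without replacement. The training set is then i.i.d. Let $\Omega_m$ be the set of indices left after $m$ draws.

Let $\phi_m$ minimize

$$\Psi_m(\phi)=\|\phi\|^2-m\,\mathbb E(e-v^\top\phi)^2+\sum_{t\le m}\frac{\ell_{i_t}}\lambda(e_{i_t}-v_{i_t}^\top\phi)^2 .$$

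Up to an additive constant, $\tau^2\|\phi\|^2$ equals $\|w\|^2+n\,\mathbb E[(y-x^\top w)^2/\ell]$. Hence $\phi_0=0$ and $\widehat w=\bar w+\tau Q^{1/2}\phi_n$. The quadratic part of $\Psi_m$ has inverse

$$G_m=\Big(I-\frac mnP+\sum_{t\le m}\frac{\ell_{i_t}}\lambda v_{i_t}v_{i_t}^\top\Big)^{-1},\qquad \|G_m\|\le\frac n{n-m}. \tag{3}$$

To treat responses and features together, put $z=(v,e)$ and $B=\mathbb E[zz^\top]$. By (1), $\|B\|\le2/n$. We extend operators and vectors on the feature space by zero in the last coordinate. Define

$$\xi_m^0=(-\phi_m,1),\qquad \xi_m^j=G_mz_j\quad(j\in\Omega_m),$$

$$k_m^j(l)=z_l^\top\xi_m^j,\qquad \Delta_m(j)=\lambda/\ell_j+k_m^j(j)-1 .$$

Thus $k^0_m$ is the current residual, and for $j\ne0$, $k_m^j(l)=v_l^\top G_mv_j$ is the current kernel.

**Lemma 3.** *Let $i=i_{m+1}$. Each vector $\xi_m=\xi_m^j$ satisfies $\xi_{m+1}=(I-G'B)^{-1}\xi'$, where*

$$G'=G_m-\frac{G_mz_iz_i^\top G_m}{1+\Delta_m(i)},\qquad \xi'=\xi_m-\frac{k^j_m(i)}{1+\Delta_m(i)}\,G_mz_i .$$

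*Proof.* By the Sherman–Morrison formula, adding the new sample to $\Psi_m$ replaces $G_m$ and $\xi_m$ by $G'$ and $\xi'$. Subtracting $\mathbb E(e-v^\top\phi)^2$ then gives $\xi_{m+1}-\xi'=G'B\xi_{m+1}$. For $j=0$ this is the first-order optimality condition. For $j\neq0$ it is the resolvent identity. ∎

The test error comes from a second quantity that is nearly conserved. For $0\preceq A\preceq I$, set

$$\omega=v^\top\big[(1-\mathcal S)^{-1}A\big]v,\qquad D=\mathbb E[\omega zz^\top],\qquad A_m=A+(n-m)D,\qquad F_m^j=\xi_m^{j\top}A_m\xi_m^j .$$

These definitions give

$$0\le\omega\le\Gamma\|v\|^2,\qquad F_0^j=\omega_j\ \ (j\ne0),\qquad F_0^0=n\,\mathbb E[\omega e^2],\qquad F_n^0=\phi_n^\top A\phi_n. \tag{4}$$

**Lemma 4 (Conservation).** *Suppose that $\epsilon\le1$, and fix a unit vector $a$. With probability at least $1-C/n$, for all $m\le n$, $j\in\Omega_m\cup\{0\}$ and $l\in\Omega_m\setminus\{j\}$,*

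$$\max\big\{|k_m^j(l)|,\ |\Delta_m(l)|,\ |a^\top(\xi_m^j-\xi_0^j)|,\ |F_m^j-F_0^j|\big\}\le\epsilon .$$

The proof is in Appendix B. The theorems are deduced in Appendices C and D.

## 5 Examples and sharpness

The proofs for this section are in Appendix E. We start with a condition on one-dimensional marginals only:

$$\|U\|_{L^p}\le Hp^\beta\|U\|_{L^2}\qquad\text{for all }p\ge2\text{ and all }U=a^\top x+ty. \tag{5}$$

It holds when the features and response are polynomials of bounded degree in any log-concave vector (Carbery and Wright, 2001). It is preserved by finite mixtures whose weights are bounded below. It does not imply concentration of quadratic forms.

**Proposition 1.** *Assume (5), and let constants depend on $H$ and $\beta$.*

*(a) If $\ell$ is calibrated and $\lambda+\|Qx\|^2\ge\mathbb E\ell/L$ almost surely, then*

$$\Gamma,\kappa\le CL,\qquad \rho\le C\sqrt{L/n}\,\log^\beta n .$$

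*For $\lambda>0$ one may take $L=1+\operatorname{tr}\Sigma/\lambda$.*

*(b) Suppose that $\Sigma$ has eigenvalues $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1$. Suppose also that, in its eigenbasis, $\sum_{j\ge k}x_j^2\asymp k^{1-\alpha}$ for all $k$, almost surely and with deterministic constants. Then for large $n$ and every $0\le\lambda\le n^{1-\alpha}$, there is a calibrated weight that satisfies (a) with $L=O(1)$.*

In case (b), Theorem 1 gives the test error of the interpolator with relative error $n^{-1/2}\operatorname{polylog}n$.

**Proposition 2.** *Take any positive semidefinite inner-product kernel, with inputs uniform on the sphere in $\mathbb R^d$, and use the weight of Theorem 3. Then $\Delta=\Delta'=0$. If $d$ is large and $8\le\log n\le d^{1/5}$, then*

$$[K]_n\le C(\log n)^{J/2}\,n^{-1/2},\qquad J=\lceil2\log n/\log d\rceil .$$

Suppose, for instance, that $\eta$ is bounded below and the response is a polynomial of bounded degree plus independent Gaussian noise. For $n\le d^{O(1)}$, Theorem 3 then has error $n^{-1/2}\operatorname{polylog}n$. The corresponding bound of Misiakiewicz and Saeed (2024) lies between $d^{-1/2}$ and $d^{-1/4}$, up to logarithms. Our error remains $O(n^{-1/4})$ up to $n=\exp(d^{1/5})$.

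Finally, the logarithmic factor in $\epsilon$ cannot be removed.

**Proposition 3.** *There is a sequence of problems with calibrated weights, $\Gamma\le2$, $\kappa\le1$ and $\rho=O(1/\log n)$, for which $R(\widehat w)/\mathcal R\to\infty$ in probability.*

## 6 Conclusions

Once a determinantal surrogate has the correct marginal, weak repulsion between pairs is enough for it to describe ridge regression and interpolation on i.i.d. data. This gives expressions for the test error and the implicit regularization without a model for the features.

The results have three limitations. They do not cover the peak itself, where $\Gamma$ is too large. The error in Theorem 1 is relative to the whole test error, including noise, and the exponent $C$ is not optimized. The lower bound involves an average of $K^4$ while the upper bound involves a near-maximum of $|K|$, so the two do not form an exact characterization.

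## A Proofs for Section 3

**Proof of Lemma 1.** Lemmas 4 and 5 of Dereziński et al. (2020) show that a Poisson process of vector pairs $(a_i,b_i)$ with finite intensity $\pi$ satisfies

$$\mathbb E\det\Big(I+\sum_ia_ib_i^\top\Big)=\det\Big(I+\int ab^\top d\pi\Big).$$

Take $\pi=n\mu/\ell$. If $X$ has $M$ rows, then $\det(\lambda I+XX^\top)=\lambda^M\det(I+X^\top X/\lambda)$. For bounded $g>0$, reweighting by $\prod_i\lambda g(x_i)$ changes the intensity to $\lambda g\pi$. Therefore

$$\mathbb E\Big[\det(\lambda I+XX^\top)\prod_ig(x_i)\Big]=\exp\Big(\int(\lambda g-1)\,d\pi\Big)\det\Big(I+\int g\,xx^\top d\pi\Big).$$

The generating functional of the surrogate at $g=1+h$ is thus

$$\exp\big(n\,\mathbb E[h\lambda/\ell]\big)\det\big(I+n\,\mathbb E[h\,vv^\top]\big).$$

Expanding to second order in $h$ gives the correlation functions.

For the mean, note that

$$\det(I+X^\top X/\lambda)\,(1+a^\top\widehat w)=\det\big(I+X^\top(X+\mathbf ya^\top)/\lambda\big).$$

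Taking expectations under the intensity $\lambda\pi$ and dividing by $\det Q^{-1}$ gives $1+a^\top\bar w$. ∎

**Proof of Lemma 2.** The map $\Phi(\ell)=\lambda+x^\top Qx$ is increasing in $\ell$ and takes values between $\lambda$ and $\lambda+\|x\|^2$. Its iterates from $\lambda$ therefore increase, and their limit is a fixed point by dominated convergence.

Let $\ell$ and $\ell'$ be fixed points. Both resolvents lie between $(I+n\Sigma/\lambda)^{-1}$ and $I$, so there is a smallest $t$ with $Q\preceq tQ'$. If $t>1$, then $\ell\le t\ell'$, and

$$Q^{-1}\succeq t^{-1}Q'^{-1}+(1-t^{-1})I .$$

Since $Q'^{-1}$ is bounded, this contradicts the minimality of $t$. Hence $Q\preceq Q'$, and symmetry gives equality. ∎

## B Proof of Lemma 4

Put $\Lambda=C_1\Gamma\log^2n$, where the absolute constant $C_1$ is fixed in Step 5. We write $U\lesssim W$ or $U=\widetilde O(W)$ if $|U|\le\Lambda^cW$ for an absolute constant $c$. Let $b\in[\rho,1/2]$ be a parameter, chosen in Step 6. None of the exponents $c$ depends on $b$. Since $\epsilon\le1$ and $\rho\ge n^{-1/2}$, we may assume that $n$ and $1/\rho$ exceed any fixed power of $\Lambda$.

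We carry out the argument both for the given $A$ and for $A=I$.

**The pool.** With probability at least $1-C/n$,

$$|v_j^\top v_l|,\ |e_j|,\ |\Delta_0(j)|\le3\rho\qquad(j\ne l), \tag{6}$$

and every set $\Omega$ of at least $N-n$ indices satisfies

$$\big\|\operatorname{avg}_\Omega zz^\top-B\big\|\le2n^{-3/2},\qquad \big\|\operatorname{avg}_\Omega\omega zz^\top-D\big\|\le2\Gamma n^{-3/2}. \tag{7}$$

Indeed, (6) follows from (2) and a union bound, even with $2\rho$ in place of $3\rho$. Next, $\|z\|^2\le1+|\Delta|+e^2$ gives $\mathbb E\|z\|^8\le C$. Chebyshev's inequality in the Frobenius norm then proves (7) for the whole pool, without the factors 2. Under (6) we have $\|z_j\|^2\le2$, so deleting $n$ indices changes the two averages by $O(n/N)$ and $O(\Gamma n/N)$.

Fix such a pool. From now on only the draws are random. Write $\mathbb E_m$ for the average over $i=i_{m+1}\in\Omega_m$. By (7),

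$$\mathbb E_m(z_i^\top u)^2\le3\|u\|^2/n\quad\text{for all }u,\qquad \|D\|\le C\Gamma/n. \tag{8}$$

**Stopping.** Let $T$ be the first time $m$ at which one of the bounds

$$|k_m^j(l)|\le b,\qquad|\Delta_m(l)|\le b,\qquad\|\xi_m^j\|^2\le\Lambda,\qquad\|G_m\|\le\Lambda \tag{9}$$

fails for some $j\in\Omega_m\cup\{0\}$ and $l\in\Omega_m\setminus\{j\}$. Set $T=\infty$ if there is none. We estimate increments at times $m<\min(T,n)$, which gives bounds on values at all times $m\le\min(T,n)$.

Put $\Lambda_m=\min\{n/(n-m),\Lambda\}$. For $j\ne0$, (3) and (9) give $\|G_mv_j\|^2\le\|G_m\|\,v_j^\top G_mv_j\le2\Lambda_m$. Hence

$$\mathbb E_m\,k_m^j(i)^2\le6\Lambda_m/n\qquad(j\neq0). \tag{10}$$

We use two tools repeatedly.

- *Gronwall's inequality.* We have $\sum_{m<n}\Lambda_m/n\le2+\log\Lambda$. So $u_m\le u+C\sum_{t<m}\Lambda_tu_t/n$ implies $u_m\lesssim u$.
- *Freedman's inequality* (Freedman, 1975). Suppose that $Y_m$ is determined by the first $m+1$ draws, with $|Y_m|\lesssim u$ and $\mathbb E_mY_m^2\lesssim u^2/n$ for a deterministic $u$. Then all partial sums of $Y_m-\mathbb E_mY_m$ are $\widetilde O(u)$, with probability at least $1-n^{-10}$.

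We apply the second tool $O(N^2)$ times, so all its conclusions hold together with probability $1-O(n^{-2})$. An increment indexed by $j$ or $l$ is set to zero from the step at which that index is drawn. Such a draw has conditional probability $O(1/N)$. This convention changes conditional means by $\widetilde O(n^{-4})$, which is absorbed in the errors below.

**One step.** Fix $j$ and drop the indices $j$ and $m$ when they are clear. Expanding the inverse in Lemma 3 gives

$$\delta:=\xi_{m+1}-\xi_m=-\frac{k(i)}{1+\Delta_m(i)}Gz_i+GB\xi+\zeta, \tag{11}$$

where $\zeta=(G'-G)B\xi+G'B(\xi'-\xi)+\widetilde O(n^{-2})$. Therefore

$$\|\zeta\|\lesssim|z_i^\top GB\xi|+|k(i)|/n+n^{-2}.$$

It follows that $\|GB\xi+\zeta\|\lesssim1/n$ and, by (8), that $\mathbb E_m\|\zeta\|\lesssim n^{-3/2}$. By (7), $\mathbb E_m[z_ik(i)]=B\xi+\widetilde O(n^{-3/2})$. The leading terms of (11) thus cancel in expectation:

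$$\mathbb E_m\delta=G\,\mathbb E_m\Big[z_i\,k(i)\frac{\Delta_m(i)}{1+\Delta_m(i)}\Big]+\widetilde O(n^{-3/2}). \tag{12}$$

With $\bar\Delta_m=\max_{l\in\Omega_m}|\Delta_m(l)|$, this and (8) give $\|\mathbb E_m\delta\|\lesssim(\bar\Delta_m+\rho)/n$.

**Step 1: linear functionals.** Let $a_m$ be determined by the first $m$ draws, with $\|a_m\|\le1$. By (8), (9), (11) and (12),

$$|a_m^\top\delta|\lesssim b,\qquad\mathbb E_m(a_m^\top\delta)^2\lesssim b^2/n,\qquad|\mathbb E_m\,a_m^\top\delta|\lesssim b/n .$$

Freedman's inequality gives

$$\Big|\sum_{t<m}a_t^\top\delta_t\Big|\lesssim b. \tag{13}$$

**Step 2: fourth moments.** Define

$$q_m^j=\frac nN\sum_{l\in\Omega_m\setminus\{j\}}k(l)^4,\qquad g_m=\frac nN\sum_{l\in\Omega_m\setminus\{j\}}k(l)^3z_l .$$

By (6) and (8), $q_0^j\le C\rho^2$. By (8) and (9), $\|g_m\|\lesssim b^2$.

Apply the inequality $(k+h)^4\le k^4+4k^3h+8k^2h^2+3h^4$ with $h=z_l^\top\delta$. By (11), $h$ is the sum of $z_l^\top(GB\xi+\zeta)$ and a term of size at most $2|k(i)k^i(l)|$. Summing over $l\in\Omega_m\setminus\{i,j\}$ gives

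$$q_{m+1}^j\le q_m^j+4g_m^\top\delta+CY_m+\widetilde O(n^{-2}),$$

where

$$Y_m=k(i)^2\,\frac nN\sum_{l\in\Omega_m\setminus\{i,j\}}k^i(l)^2\big(k(l)^2+b^4\big).$$

By (13), the terms $g_m^\top\delta$ sum to $\widetilde O(b^3)$. Since $0\le Y_m\lesssim b^2k(i)^2$, Freedman's inequality applies to $Y_m$ with $u=b^3$.

To bound the mean of $Y_m$, use $2k(i)^2k(l)^2\le k(i)^4+k(l)^4$, the symmetry $k^i(l)=k^l(i)$, and (10). This gives

$$\mathbb E_mY_m\le C\Lambda_mq_m^j/n+\widetilde O(b^4/n).$$

Gronwall's inequality and $1/n\le\rho^2$ now yield

$$q_m^j\lesssim b_1^2,\qquad\text{where } b_1=\rho+b^{3/2}. \tag{14}$$

**Step 3: entries.** In this step we also stop the increments if (14) fails. For $l\in\Omega_m$, possibly equal to $j$, and $i\notin\{j,l\}$,

$$k_{m+1}^j(l)-k_m^j(l)=z_l^\top\delta=-\frac{k^j(i)\,k^l(i)}{1+\Delta_m(i)}+\widetilde O(1/n).$$

This increment is $\widetilde O(b_1)$. Its conditional second moment is at most

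$$C(q_m^j+q_m^l)/n+\widetilde O(n^{-2})\lesssim b_1^2/n .$$

So its martingale part sums to $\widetilde O(b_1)$.

When $l=j$, the increment equals $\Delta_{m+1}(j)-\Delta_m(j)$. By (10) and (12), its conditional mean is at most $12\Lambda_m\bar\Delta_m/n+\widetilde O(n^{-3/2})$ in absolute value. Gronwall's inequality gives $\bar\Delta_m\lesssim b_1$.

When $l\ne j$, (12) now shows that the conditional mean is $\widetilde O(b_1/n)$. Together with (6), this proves

$$\bar\Delta_m\lesssim b_1,\qquad|k_m^j(l)|\lesssim b_1\quad(l\ne j). \tag{15}$$

**Step 4: quadratic functionals.** We have $\|A_m\|\le C\Gamma$ and

$$F_{m+1}^j-F_m^j=2\xi^\top A_{m+1}\delta+\delta^\top A_{m+1}\delta-\xi^\top D\xi .$$

The first term sums to $\widetilde O(b)$ by (13). Since $Gz_i=\xi_m^i$, (11) gives

$$\delta^\top A_{m+1}\delta=k(i)^2F_m^i+\widetilde O\big(b\,k(i)^2+b/n\big).$$

Freedman's inequality applies to this term with $u=b$. By (4) and (7),

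$$\xi^\top D\xi=\mathbb E_m[k(i)^2F_0^i]+\widetilde O(n^{-3/2}).$$

Writing $f_t=\max_{l\in\Omega_t}|F_t^l-F_0^l|$, we obtain

$$|F_m^j-F_0^j|\le\sum_{t<m}f_t\,\mathbb E_t[k_t^j(i)^2]+\widetilde O(b).$$

Take the maximum over $j\ne0$. Then (10) and Gronwall's inequality give $f_m\lesssim b$. For $j=0$, (8) and (9) give $\mathbb E_t[k_t^0(i)^2]\lesssim1/n$. Therefore, for every $j$,

$$|F_m^j-F_0^j|\lesssim b. \tag{16}$$

The choice of $b$ in Step 6 makes this bound at most one. Taking $A=I$ and using $D\succeq0$, we get

$$\|G_mv_j\|^2\le3\Gamma\quad(j\ne0),\qquad\|\xi_m^0\|^2\le C\Gamma. \tag{17}$$

**Step 5: the end of the path.** We use the following consequence of Lemma 1 of Oliveira (2010). Let $h_1,\dots,h_t$ be i.i.d., with $t\le n$, $\|h\|^2\le u$ and $\|t\,\mathbb Ehh^\top\|\le2$. Then, with probability at least $1-1/n$ and in any dimension,

$$\Big\|\sum_lh_lh_l^\top-t\,\mathbb Ehh^\top\Big\|\le C\big(\sqrt{u\log n}+u\log n\big). \tag{18}$$

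Let $s=\lfloor c_1n/(\Gamma\log n)\rfloor$ for a small absolute constant $c_1$. Put $m_0=n-s$ and $t=\lceil s/2\rceil$. For $m<m_0+t$, (3) gives $\|G_m\|\le2n/s\le\Lambda$.

For later times, condition on the first $m_0$ draws, and assume that (9) and (17) hold at time $m_0$. Write $G=G_{m_0}$ and

$$W=\frac sn\,G^{1/2}PG^{1/2}\preceq I,\qquad h_j=G^{1/2}v_j .$$

Let $\Pi$ be the spectral projection of $W$ on $[1/2,1]$. For $j\in\Omega_{m_0}$,

$$\|h_j\|^2\le2,\qquad\|\Pi h_j\|^2\le2h_j^\top Wh_j\le\frac{2s}n\|Gv_j\|^2\le\frac{6c_1}{\log n}.$$

By (7), $t\,\mathbb E_{m_0}h_ih_i^\top=(t/s)W+O(n^{-1/2})$.

Let $Z$ be the sum of $h_ih_i^\top$ over the next $t$ draws. These draws can be coupled to independent ones with failure probability $O(n^2/N)$. Apply (18) to $h$ and to $\Pi h$. If $c_1$ is small, then with probability at least $1-C/n$,

$$\|Z\|\le C\log n,\qquad\Pi Z\Pi\succeq\Pi/8 .$$

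Split any vector as $u=u_1+u_2$ with $u_1=\Pi u$. For $0<\theta\le1/2$,

$$u^\top(I-W+Z/2)u\ge\tfrac12\|u_2\|^2+\theta\big(\tfrac12u_1^\top Zu_1-u_2^\top Zu_2\big).$$

Taking $\theta=c/\log n$ shows that $I-W+Z/2\succeq cI/\log n$.

By (6), $\ell_j/\lambda\ge1/2$. So for every $m\ge m_0+t$,

$$G_m^{-1}\succeq G^{-1/2}(I-W+Z/2)\,G^{-1/2}\succeq\frac{cs}{n\log n}I .$$

For large $C_1$, this gives $\|G_m\|\le\Lambda$.

**Step 6: closing the argument.** Let $c_2$ be an exponent that is valid in (13), (15) and (16), and choose $b=2\Lambda^{c_2}\rho$. Since $1/\rho$ exceeds any fixed power of $\Lambda$, we have $\Lambda^{c_2}\sqrt b\le1/2$. Hence $\Lambda^{c_2}b_1\le b$ and $\Lambda^{c_2}b\le1$.

Outside the exceptional events above, (15), (17) and Step 5 show that all the bounds in (9) hold at time $\min(T,n)$. Thus $T=\infty$. The lemma follows from (13), (15) and (16). ∎

## C Proofs of Theorems 1–3

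**Proof of Theorem 2.** Let $\lambda>0$. Apply Lemma 4 with $m=n$ and $j=0$, using the normalized versions of $Q^{1/2}a$ and $Q^{1/2}AQ^{1/2}$. Since $\widehat w-\bar w=\tau Q^{1/2}\phi_n$, the first claim follows.

The second claim follows from (4). Indeed, for the operator $A$ used in Lemma 4, self-adjointness of $\mathcal S$ gives

$$n\,\mathbb E[\omega e^2]=\operatorname{tr}\Big(A\,(1-\mathcal S)^{-1}\big(n\,\mathbb E[e^2vv^\top]\big)\Big).$$

For the third claim, note that $G_n=Q^{-1/2}(I+X^\top X/\lambda)^{-1}Q^{-1/2}$. Hence $\Delta_n(l)=\widehat\ell(x_l)/\ell(x_l)-1$. A uniformly chosen $l\in\Omega_n$ is distributed as a fresh test point.

Now let $\lambda=0$. Fix a pool that satisfies (7), and (6) with $2\rho$. Keep the same weight and use a penalty $\lambda'>0$ so small that $\lambda'/\ell_j\le\rho$ on the pool. Then (6) still holds, and $Q$, $\bar w$, $V$ and $\Gamma$ are unchanged. The conditional bounds of Appendix B hold uniformly in $\lambda'$. Let $\lambda'\downarrow0$ and apply Fatou's lemma. ∎

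**Proof of Theorem 1.** Expand

$$R(\widehat w)=\mathbb Er^2-2\,\mathbb E[rx]^\top(\widehat w-\bar w)+(\widehat w-\bar w)^\top\Sigma(\widehat w-\bar w).$$

Apply Theorem 2 with $a=\mathbb E[rx]$ and $A=\Sigma$. By Cauchy–Schwarz, $\|Q^{1/2}a\|^2\le\mathbb Er^2\,\|Q^{1/2}\Sigma Q^{1/2}\|$. The error is therefore at most $\epsilon(2\sqrt\kappa+\kappa)\mathcal R\le\epsilon(1+2\kappa)\mathcal R$. ∎

**Proof of Theorem 3.** Put $\rho'=\rho+[\Delta']_n$. For any random variable $Z$, split at $|Z|=2[Z]_n$. Using (1) on one part, and (2) with Hölder's inequality on the other, gives

$$\big\|n\,\mathbb E[|Z|\,zz^\top]\big\|\le C[Z]_n. \tag{19}$$

We have $\|v\|^2\le1+\Delta$ and $v^\top Pv=1-\eta+\Delta'$. So (19) implies

$$\mathcal S(I)\preceq P+C\rho'I,\qquad\|\mathcal S(P)-(1-\eta)P\|\le C\rho'.$$

Hence $U=I+2P/\eta$ satisfies $\mathcal S(U)\preceq U-I/2$. Applying $\mathcal S^j$ and summing over $j$ gives $\Gamma\le2\|U\|\le6/\eta$. It follows that

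$$\|(1-\mathcal S)^{-1}P-P/\eta\|\le C\rho'/\eta^2 .$$

Since $Q^{1/2}\Sigma Q^{1/2}=\lambda_nP$ and $\tau^2=\mathbb Er^2/\lambda_n$, another use of (19) gives

$$\frac{\operatorname{tr}(\Sigma V)}{\mathbb Er^2}=n\,\mathbb E\Big[e^2\,v^\top\big[(1-\mathcal S)^{-1}P\big]v\Big]=\frac{1-\eta}\eta+O(\rho'/\eta^2).$$

Thus $\mathcal R=(1+O(\rho'/\eta))\,\mathbb Er^2/\eta$. Apply Theorem 1 with $\kappa\le1$. ∎

## D Proof of Theorem 4

All integrals in this proof are against $n\mu$. Define

$$G=Q^{-1/2}(I+X^\top X/\lambda)^{-1}Q^{-1/2},\qquad \widehat K(x,x')=v^\top Gv',\qquad \bar K=\mathbb E\widehat K,\qquad \widehat\Delta=\widehat\ell/\ell-1 .$$

Both $\ell$ and $\widehat\ell$ lie in $[\lambda,L\lambda]$. So $1+\widehat\Delta\in[1/L,L]$, $|\widehat K|\le L$ and $|K|\le1$.

By the Sherman–Morrison formula, adding a point $u$ to the sample multiplies $\widehat K(x,u)$ by $\lambda/\widehat\ell(u)$. It also decreases $\widehat\Delta(x)$ by $\widehat K(x,u)^2/(1+\widehat\Delta(u))$.

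We use two facts about a Poisson process $\mathcal P$ (see Last and Penrose, 2011). The first is the Mecke formula,

$$\mathbb E\sum_{u\in\mathcal P}f(u,\mathcal P)=\int\mathbb Ef(u,\mathcal P+u)\,du .$$

The second is the first-chaos bound,

$$\operatorname{Var}f(\mathcal P)\ge\int\big(\mathbb E[f(\mathcal P+u)-f(\mathcal P)]\big)^2du .$$

The first-chaos bound and Jensen's inequality give $\mathbb E\widehat\Delta(x)^2\ge L^{-2}\int\bar K(x,u)^4du$ for each $x$. Therefore

$$\iint\bar K^4\le L^2\,n\,\mathbb E\widehat\Delta^2. \tag{20}$$

It remains to compare $\bar K$ with $K$. Apply the Mecke formula to $I=QG+\sum_i(\ell_i/\lambda)v_iv_i^\top G$ and use (1). This gives

$$\bar K(x,x')-K(x,x')=\int K(x,u)M(u,x')\,du,\qquad M(u,x')=\mathbb E\Big[\frac{\widehat\Delta(u)}{1+\widehat\Delta(u)}\widehat K(u,x')\Big].$$

Since $\sum_iv_iv_i^\top\preceq G^{-1}$, the Mecke formula also gives

$$\int\mathbb E\widehat K(u,x')^2dx'\le L^2\,\mathbb E\sum_i\widehat K(u,x_i)^2\le L^2\,\mathbb E\widehat K(u,u)\le L^3 .$$

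By Cauchy–Schwarz, $\iint M^2\le L^5n\,\mathbb E\widehat\Delta^2$. The integral operator with kernel $K$ has norm $\|P\|\le1$, so the same bound holds for $\iint(\bar K-K)^2$. As $|\bar K-K|\le2L$, we get

$$\iint(\bar K-K)^4\le4L^7n\,\mathbb E\widehat\Delta^2 .$$

Together with (20), this yields $n^2\,\mathbb EK^4\le8(L^2+4L^7)\,n\,\mathbb E\widehat\Delta^2$. ∎

## E Proofs for Section 5

**Proof of Proposition 1.** (a) The weight $\ell$ is a constant plus a sum of squares of linear forms. By (5) and Minkowski's inequality, $\|\ell\|_{L^2}\le C\,\mathbb E\ell$. For $U$ as in (5), Hölder's inequality gives

$$\mathbb EU^2\le\big(\mathbb E[U^2/\ell]\big)^{1/2}\,\|U\|_{L^4}\,\|\ell\|_{L^2}^{1/2},$$

and hence

$$\mathbb EU^2\le C\,\mathbb E\ell\cdot\mathbb E[U^2/\ell]. \tag{21}$$

Since $Q^2\preceq Q$, we have $\ell\ge\mathbb E\ell/L$. Therefore

$$\|U/\sqrt\ell\|_{L^p}\le Cp^\beta\sqrt L\,\|U/\sqrt\ell\|_{L^2}.$$

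Apply this to $e$ and to $K(x,\cdot)$, whose $L^2$ norms are at most $n^{-1/2}$. Taking $p=\max(8,\log n)$ bounds $\rho$.

Next, (1) and (21) give $\|Q^{1/2}\Sigma Q^{1/2}\|\le C\,\mathbb E\ell/n$. Also $\tau^2\le nL\,\mathbb Er^2/\mathbb E\ell$. So $\kappa\le CL$.

Finally, calibration gives

$$v^\top Pv=1-\frac{\lambda+\|Qx\|^2}\ell\le1-\frac{\mathbb E\ell}{L\ell}.$$

By Cauchy–Schwarz and (21), $\mathbb E[U^2/\ell^2]\ge\mathbb E[U^2/\ell]/(C\,\mathbb E\ell)$. Thus $\mathcal S(P)\preceq(1-1/(CL))P$. Since $\mathcal S(I)\preceq P$, we get $\Gamma\le CL$.

(b) Let $\Phi$ be the map from the proof of Lemma 2. For a constant weight $t=nk^{-\alpha}$ with $k\ge1$, summing over dyadic blocks gives

$$\Phi(t)-\lambda\asymp\sum_jx_j^2\min\{1,(j/k)^\alpha\}\asymp k^{1-\alpha}=tk/n .$$

So $\Phi(t)\ge t$ for $k=Cn$, and $\Phi(t)\le t$ for $k=cn$. Monotone iteration between these two constants produces a calibrated weight $\ell\asymp n^{1-\alpha}$.

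Put $M=Q^{-1}-I\preceq Cn^\alpha\Sigma$, and let $x_+$ be the part of $x$ in the coordinates $j\ge k$. Then $x_+^\top Qx=\|x_+\|^2-x_+^\top MQx$. Since $QMQ\preceq Q$,

$$|x_+^\top MQx|\le(x_+^\top Mx_+)^{1/2}\,\ell^{1/2}\le C\sqrt{n/k}\,\|x_+\|^2 .$$

Take $k$ to be a large multiple of $n$. Then $\|Qx\|^2\ge\|x_+\|^2/4\ge cn^{1-\alpha}$, as required. ∎

**Proof of Proposition 2.** Rotation invariance gives $\Delta=\Delta'=0$. It also gives $K=\sum_jc_jP_j(u^\top u')$, where $u,u'$ are the inputs on the unit sphere and $P_j$ are the Gegenbauer polynomials normalized by $P_j(1)=1$. The coefficients are nonnegative and sum to $K(x,x)\le1$. By (1), $\|K\|_{L^2}\le n^{-1/2}$.

Take $p=\log n$. A polynomial $f$ of degree at most $J$ on the sphere satisfies $\|f\|_{L^p}\le(p-1)^{J/2}\|f\|_{L^2}$ (Beckner, 1992). So the terms with $j\le J$ contribute at most $p^{J/2}n^{-1/2}$ to $\|K\|_{L^p}$.

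For $j>J$, use the representation $P_j(u_1)=\mathbb E[(u_1+\mathrm iu_2)^j\mid u_1]$. Since $CpJ\le\sqrt d$, it gives

$$\|P_j\|_{L^p}\le\big\|(u_1^2+u_2^2)^{J/2}\big\|_{L^p}\le(CpJ/d)^{J/2}\le d^{-J/4}\le n^{-1/2}.$$

Adding the two contributions proves the claim. ∎

**Proof of Proposition 3.** Let $n=2d$ and $k=\lceil\frac14\log d\rceil$. Let $x$ be uniform among the vectors in $\{0,\pm1\}^d$ with $k$ nonzero entries, and let $y=\sum_jx_j$.

For $\lambda>0$, the constant weight of Theorem 3 is calibrated, and $\|v\|^2\le1/2$. So $\Gamma\le2$ and $\kappa\le1$. The residual is a multiple of $y$, so $[e]_n\le\sqrt{k/n}$.

If the supports of $x$ and $x'$ share $Z$ coordinates, then $|K|\le Z/k$. Since $\Pr\{Z\ge j\}\le(k^2/d)^j$, we have $\|Z\|_{L^{\log n}}\le C$. Hence $\rho=O(1/\log n)$.

The number of coordinates that vanish on the whole sample has mean $d(1-k/d)^n\ge c\sqrt d$. Its variance is at most its mean, because the corresponding indicators are negatively correlated. So such a coordinate exists with probability tending to one. The estimator is zero in that coordinate, which forces $R(\widehat w)\ge k/d$ for every $\lambda$.

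On the other hand, $\mathcal R\le2\,\mathbb Er^2$, and this tends to zero as $\lambda\downarrow0$ for fixed $d$. Choosing $\lambda=\lambda(d)$ small enough completes the proof. ∎
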